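# A Short Proof of Boolean Rank Instability for Random Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor graphs describe a large causal graph through a few latent nodes, and the least number of such nodes is the Boolean rank of its adjacency matrix. Lopez, Hütter, Pritchard and Regev proved that, for a random graph with $m$ factors and $d$ variables, adding or removing one edge raises this rank except with probability exponentially small in $d$. Their argument uses three lemmas to control all $2^m$ combinations of factors. Here, we prove the theorem by listing $m+1$ edges of the perturbed graph, no two of which can pass through the same factor. The only probabilistic step is a union bound over $2m$ events. The resulting bound improves on the original for all parameter values, and its exponential rate is optimal.

## 1 Introduction

Causal discovery on thousands of variables calls for a restricted class of candidate graphs. Lopez et al. [1] proposed the graphs whose edges are all routed through $m$ latent factors. Their main theorem states that a typical member of this class is isolated: after a single edge is changed, $m$ factors no longer suffice. They take this as evidence that the class is a suitable search space when the estimated skeleton contains errors.

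The proof in [1], which is the only one we know of, counts columns. A matrix of Boolean rank $m$ has at most $2^m$ distinct columns, and the perturbed matrix is shown to have $2^m+1$. This requires every combination of factors to occur twice and any two combinations to be well separated. Each requirement takes its own probabilistic lemma.

In this work, we dispense with both requirements (Table 1). It is enough that each factor have a private parent and a private child that the perturbation leaves alone. These give $m$ edges that need $m$ different factors. An added edge extends this list by one. A removed edge lets us trade one member of the list for two.

| | Lopez et al. [1] | This work |
|---|---|---|
| Witness of the rank increase | $2^m+1$ distinct columns | $m+1$ edges |
| Lemmas | two probabilistic, one deterministic | one deterministic |
| Terms in the union bounds | $4^m+2^m$ | $2m$ |
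| Size needed for the conditions to hold | $d\ge 2^{m+1}$ | $d\ge 2m$ |

*Table 1: The two proofs, for $d$ variables and $m$ factors.*

We recall the model and earlier work in Section 2 and state the results in Section 3. Appendix A contains the entire proof of the theorem and uses no outside result.

## 2 Background

### 2.1 Factor Graphs and Boolean Rank

A factor directed graph ($f$-DiGraph) on variables $[d]$ and factors $[m]$ is given by two matrices $\mathbf U\in\{0,1\}^{d\times m}$ and $\mathbf V\in\{0,1\}^{m\times d}$. Variable $a$ is a parent of factor $k$ if $\mathbf U_{ak}=1$, and variable $b$ is a child of factor $k$ if $\mathbf V_{kb}=1$. The *half-square* $G$ is the directed graph on $[d]$, loops allowed, with adjacency matrix

$$\mathbf A=\mathbf U\diamond\mathbf V,\qquad \mathbf A_{ab}=\bigvee_{k=1}^m \mathbf U_{ak}\wedge \mathbf V_{kb}.$$

The *Boolean rank* $\mathrm{Rank}_{\mathcal B}$ of a binary matrix, or of the corresponding graph, is the least number of factors in such a representation.

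In the Erdős–Rényi model of [1, Appendix C], all entries of $\mathbf U$ and $\mathbf V$ are independent Bernoulli variables with parameter $p\in(0,1)$. A *flip* replaces one entry $\mathbf A_{ij}$ by $1-\mathbf A_{ij}$, and $\Lambda(G)$ is the result of a random flip. Unless stated otherwise, the position $(i,j)$ may have any distribution and may depend on $G$.

### 2.2 Fooling Sets and Anchors

Our proof combines two existing ideas. The first is to bound the Boolean rank from below by a set of *isolated ones* [2, 3], known in communication complexity as a *fooling set*. A recent account is [4, Section 5.2].

The second is the notion of an anchor. Write $e_k$ for the $k$-th unit vector of length $m$. Variable $a$ is an *in-anchor* of factor $k$ if row $a$ of $\mathbf U$ equals $e_k$. Variable $b$ is an *out-anchor* of factor $k$ if column $b$ of $\mathbf V$ equals $e_k$. We take these terms from Saulus, Lacoste-Julien and Sridhar [5]. The idea goes back to separable non-negative factorizations [6] and anchor words in topic models [7].

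The closest earlier results concern uniqueness. DeSantis et al. [8] show that a matrix of Boolean rank $m$ with an $m\times m$ permutation submatrix has an essentially unique factorization. They also relate such submatrices to the distinctness of Boolean combinations of columns. Saulus et al. [5] prove uniqueness for factor graphs with anchors. Our Lemma 1 could be derived from such a theorem, by applying it once without the perturbed row and once without the perturbed column. The explicit fooling set makes this detour unnecessary.

## 3 Boolean Rank of Random Factor Graphs

### 3.1 Instability under Edge Perturbation

Let $d,m\ge1$ and $p\in(0,1)$, and set

$$\theta=p(1-p)^{m-1},\qquad \varepsilon_d=2m\left[(1-\theta)^d+d\theta(1-\theta)^{d-1}\right].$$

**Theorem 1 (Boolean rank instability).** *Let $G$ be drawn from the Erdős–Rényi model. With probability at least $1-\varepsilon_d$, the graph $G$ has Boolean rank $m$ and all $d^2$ of its flips have Boolean rank $m+1$. In particular, there are $\alpha>0$ and $q\in(0,1)$, depending only on $m$ and $p$, such that for all $d$,*

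$$\mathbb P\big(\mathrm{Rank}_{\mathcal B}(\Lambda(G))>\mathrm{Rank}_{\mathcal B}(G)\big)\ge 1-\alpha q^d. \tag{1}$$

The proof is in Appendix A. Inequality (1) is Theorem 1 of [1]. The explicit failure bound obtained there is at least $4^m d\,(1-p(1-p)^m)^{d-1}$, which always exceeds $\varepsilon_d$.

The difference is visible at the sizes $d=1{,}000$ and $m=20$ of the gene expression study in [1]. For $p=0.1$ we have $\varepsilon_d<10^{-3}$, whereas the conditions of the original proof cannot hold below $d=2^{21}$.

### 3.2 Sharpness of the Bound

The next result is not needed for Theorem 1. It shows that the short argument loses nothing asymptotically.

**Proposition 1 (Optimal rate).** *Fix $m$ and $p$. As $d\to\infty$, the probability that some flip fails to increase the Boolean rank of $G$ is $(1-o(1))\,\varepsilon_d$. If $\Lambda$ flips a uniformly random entry, chosen independently of $(\mathbf U,\mathbf V)$, then the smallest $q$ for which (1) holds with some $\alpha$ is $1-\theta$.*

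The proof is in Appendix B.

## 4 Discussion

We have shown that the rank increase is witnessed by $m+1$ edges, all inside an $(m+1)\times(m+1)$ submatrix. Randomness serves only to supply anchors. The conclusion therefore holds for every factor graph, acyclic or not, in which each factor has two in-anchors and two out-anchors. As in [1], the probability bound concerns the directed model with no acyclicity constraint. To obtain a bound in another random model, it suffices to estimate the probability that some factor lacks these anchors.

## References

[1] R. Lopez, J.-C. Hütter, J. K. Pritchard and A. Regev. Large-scale differentiable causal discovery of factor graphs. *Advances in Neural Information Processing Systems*, 2022. arXiv:2206.07824.

[2] D. de Caen, D. A. Gregory and N. J. Pullman. The Boolean rank of zero-one matrices. *Proceedings of the Third Caribbean Conference on Combinatorics and Computing*, 169–173, 1981.

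[3] D. A. Gregory and N. J. Pullman. Semiring rank: Boolean rank and nonnegative rank factorizations. *Journal of Combinatorics, Information and System Sciences*, 8, 1983.

[4] M. Parnas. Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. arXiv:2601.13900, 2026.

[5] T. Saulus, S. Lacoste-Julien and D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.

[6] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems*, 2003.

[7] S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. *IEEE Symposium on Foundations of Computer Science*, 2012.

[8] D. DeSantis, E. Skau, D. P. Truong and B. Alexandrov. Factorization of binary matrices: rank relations, uniqueness and model selection of Boolean decomposition. arXiv:2012.10496, 2020.

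# Appendices

Appendix A proves Theorem 1, and Appendix B proves Proposition 1.

## A Instability of the Boolean rank

### A.1 Anchor lemma

An *edge* of a binary matrix $\mathbf B$ is a pair $(a,b)$ with $\mathbf B_{ab}=1$. Say that two edges $(a,b)$ and $(a',b')$ *conflict* if $\mathbf B_{ab'}\mathbf B_{a'b}=0$. Conflicting edges cannot pass through the same factor in any factorization of $\mathbf B$, since that factor would also produce $(a,b')$ and $(a',b)$. Hence $n$ pairwise conflicting edges force $\mathrm{Rank}_{\mathcal B}(\mathbf B)\ge n$.

**Lemma 1.** *Let $\mathbf B$ be obtained from $\mathbf A=\mathbf U\diamond\mathbf V$ by flipping the entry $(i,j)$. Suppose that each factor $k\in[m]$ has an in-anchor $r_k\ne i$ and an out-anchor $c_k\ne j$. Then $\mathrm{Rank}_{\mathcal B}(\mathbf A)=m$ and $\mathrm{Rank}_{\mathcal B}(\mathbf B)=m+1$.*

*Proof.* The flip does not touch the rows $r_k$ or the columns $c_k$, so

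$$\mathbf B_{r_kc_\ell}=\mathbf 1\{k=\ell\},\qquad \mathbf B_{ic_k}=\mathbf U_{ik},\qquad \mathbf B_{r_kj}=\mathbf V_{kj}.$$

Thus the $m$ edges $(r_k,c_k)$ conflict pairwise, in $\mathbf B$ as in $\mathbf A$. In $\mathbf B$, we can lengthen this list by one.

- *The edge $(i,j)$ was added.* Since $\mathbf A_{ij}=0$, we have $\mathbf B_{ic_k}\mathbf B_{r_kj}=\mathbf U_{ik}\mathbf V_{kj}=0$ for all $k$. So $(i,j)$ conflicts with every $(r_k,c_k)$, and we append it.

- *The edge $(i,j)$ was removed.* Choose $k$ with $\mathbf U_{ik}=\mathbf V_{kj}=1$, and replace $(r_k,c_k)$ by the two edges $(i,c_k)$ and $(r_k,j)$. They conflict with each other because $\mathbf B_{ij}=0$. They conflict with $(r_\ell,c_\ell)$ for $\ell\ne k$ because $\mathbf B_{r_\ell c_k}=\mathbf B_{r_kc_\ell}=0$.

This proves $\mathrm{Rank}_{\mathcal B}(\mathbf B)>m=\mathrm{Rank}_{\mathcal B}(\mathbf A)$. Finally, $m+1$ factors suffice for $\mathbf B$: set row $i$ of $\mathbf U$ to zero, and produce row $i$ of $\mathbf B$ with one new factor whose only parent is $i$. ∎

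### A.2 Proof of the main theorem

*Proof of Theorem 1.* For each factor, the number of in-anchors and the number of out-anchors are both $\mathrm{Binomial}(d,\theta)$. By a union bound, all $2m$ of these numbers are at least two with probability at least $1-\varepsilon_d$. In that case, for every $(i,j)$, each factor has an in-anchor other than $i$ and an out-anchor other than $j$, so Lemma 1 applies to every flip. Inequality (1) follows with $q=1-\theta/2$ and $\alpha=\sup_d\varepsilon_d/q^d<\infty$. ∎

## B Optimality of the rate

*Proof of Proposition 1.* Let $\mathcal E$ be the event that some flip fails to increase the rank. Theorem 1 gives $\mathbb P(\mathcal E)\le\varepsilon_d$.

For the lower bound, let $E_k$ be the event that factor $k$ has exactly one in-anchor, the other $2m-1$ anchor counts are at least two, and $\mathbf V$ has an all-ones column. Define $E'_k$ symmetrically, with exactly one out-anchor of $k$ and an all-ones row of $\mathbf U$. These $2m$ events are disjoint and equally likely.

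Each of them implies $\mathcal E$. By transposition, it is enough to check this for $E_k$. Every factor has anchors of both kinds, so $\mathbf A$ contains an $m\times m$ identity submatrix and has Boolean rank $m$. Let $i$ be the in-anchor of $k$, and let $j$ index an all-ones column of $\mathbf V$. Column $j$ of $\mathbf A$ is the indicator of the nonzero rows of $\mathbf U$. If we set $\mathbf V_{kj}=0$, it becomes the indicator of the rows outside $\{0,e_k\}$, and the other columns are unchanged. This flips exactly the entry $(i,j)$ and still uses only $m$ factors.

Now condition on a given $i$ being the only in-anchor of $k$. The other $d-1$ rows of $\mathbf U$ remain independent, and each equals a given $e_\ell$, $\ell\ne k$, with probability $\theta/(1-\theta)$. The law of $\mathbf V$ is unchanged. The remaining requirements of $E_k$ therefore hold with conditional probability $1-o(1)$, which does not depend on $i$. Summing over the $2m$ events gives

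$$\mathbb P(\mathcal E)\ge(1-o(1))\,2m\,d\theta(1-\theta)^{d-1}=(1-o(1))\,\varepsilon_d .$$

Finally, let $\Lambda$ flip a uniform entry, independent of $(\mathbf U,\mathbf V)$. It fails to increase the rank with probability at least $\mathbb P(\mathcal E)/d^2$, which rules out every $q<1-\theta$. Conversely, given $(i,j)$, each of the $2m$ anchors required by Lemma 1 is missing with probability $(1-\theta)^{d-1}$. Hence (1) holds with $q=1-\theta$ and $\alpha=2m/(1-\theta)$. ∎
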